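# The Price of Implicit Communication in Decentralized Cooperative Bandit Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

People who work together learn a great deal from each other's actions, and one would like AI agents to coordinate in the same way. We determine how much this costs compared with explicit communication. A fixed number $N\ge2$ of agents, each with $k$ actions, play a stochastic bandit with coupled rewards for $T\ge k^N$ steps. They move simultaneously, observe the team action, and receive private signals from finite sets. They may also broadcast $B$ bits in total. Suppose the value of an action is a Lipschitz function of the joint law of the signals. Suppose also that, near some full-support law of positive value, the value can increase at first order while no agent's marginal changes. We prove that the minimax regret, up to constants depending on $N$ and the signal model, is

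$$\sqrt{k^NT}+\min\left\{\Big(\frac{k^{N-1}T^2}{\log T}\Big)^{1/3},\ T\sqrt{\frac{k^{N-1}}{B}}\right\}.$$

For fixed $k$, implicit communication is therefore polynomially worse than centralized learning, and closing the gap takes $\Omega(T)$ explicit bits. The result covers agents who independently miss a common reward, with unknown, action-dependent detection probabilities bounded away from zero. It also covers every non-additive team reward when the joint law of the signals is unrestricted. Finally, for every model whose signal probabilities are bounded away from zero, we give a formula for the minimax regret without explicit bits, up to logarithmic factors.

## 1 Introduction

Teammates seldom narrate what they see. Two cooks sharing a kitchen can tell which dish is going well from what the other reaches for next. Research on human-AI teams hopes that artificial agents can rely on such cues too, since a partner who must report after every decision is of little use.

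Bıyık et al. (2022) posed this question as a decentralized Multi-Armed Bandit (MAB) problem. Their agents choose the coordinates of a team action simultaneously and see each other's choices. Each agent notices the common reward only with a fixed probability. The authors propose a leader-follower algorithm and ask whether agents can cooperate effectively without explicit communication.

Other work on bandit teams with visible actions suggests that they can. Agents can encode summaries of their observations in a few deliberate deviations, and so recover the centralized regret rate. In those models, however, an agent with enough samples could rank the actions alone. The team never has to learn anything that shows up only in how its members' observations fit together.

Our goal is to find the cost of implicit communication without this restriction. The restriction is easy to violate. If the probability of noticing a reward depends on the action, then no agent alone can distinguish a poor action from a poorly observed one. The agents must find out whether they noticed the *same* rewards.

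Our key insight is that *a team that stays coordinated on a code reveals almost nothing through its actions*. Suppose any two good team actions differ in at least two coordinates. An agent can then inform its partners only by surprising them, and a surprise tends to break coordination. Regret therefore limits the entropy of the action history, while learning a correlation requires a history of high entropy. This argument applies to every strategy, including those with agreed conventions and unlimited recursive belief modeling.

Our main contributions, for finite signal sets and a fixed number of agents, are:

- We determine the minimax regret up to constants, jointly in the horizon, the number of actions and the budget of explicit bits. This holds for Lipschitz models with a direction of improvement that no single agent can see (Theorem 1). For a fixed action set and no explicit bits, the rate is $T^{2/3}/(\log T)^{1/3}$, against $\sqrt T$ for a centralized team.
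- We characterize the minimax regret without explicit bits, up to logarithmic factors, for every model whose signal probabilities are bounded away from zero (Theorem 2). No continuity or convexity is needed.
- We locate the boundary in natural settings. Unknown action-dependent observability causes the gap, while known observability does not. With unrestricted signal laws, the additive team rewards are exactly those that avoid it. For two agents and Lipschitz models, taking turns removes it.

## 2 Related Work

**Multi-Agent Multi-Armed Bandits.** Boursier and Perchet (2019) used deliberate collisions to transmit statistics and approach centralized performance. For coupled rewards, Chang, Jafarnia-Jahromi and Jain (2021) studied several forms of information asymmetry. Chang and Lu (2023) obtained $O(\sqrt{T\log T})$ regret when actions are visible and agents receive independent copies of the reward. Feng et al. (2026) use a similar signaling channel with heavy-tailed rewards. Square-root regret is also attainable in hierarchical teams (Kao, Wei and Subramanian 2022) and, against an approximate benchmark, in assistance games with an agreed code (Ananthakrishnan et al. 2026). When agents face copies of one bandit, very little explicit communication suffices (Wang et al. 2020).

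Separations from centralized learning are known when players cannot signal at all (Liu and Sellke 2022). To our knowledge, ours is the first polynomial separation in the horizon for a stochastic bandit team that sees all of its actions and may agree on any protocol.

**Communication Complexity.** Hadar et al. (2019) proved that two parties need $\Theta(1/\varepsilon^2)$ bits to estimate a correlation to accuracy $\varepsilon$. Their proof uses the symmetric strong data-processing inequality of Liu, Cuff and Verdú (2017). Our Lemma 3 adapts their inequality to several parties and general finite alphabets. Our reduction to nearly independent signals also follows their use of common randomness.

Their result concerns one source and a given bit budget. In a bandit team, the channel carries information at every step, its price depends on the unknown instance, and it is shared among many sources. We must derive the budget from regret and then divide it among the actions.

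**Learning with Costly Information.** The exponent $2/3$ is familiar from problems in which a single learner pays for feedback (Cesa-Bianchi, Lugosi and Stoltz 2005; Bartók et al. 2014). Here feedback is free, and the payment arises from coordination. Our algorithm builds on median elimination (Even-Dar, Mannor and Mansour 2006), exponential-gap elimination (Karnin, Koren and Somekh 2013), and pulse-position signaling (Verdú 1990). Theorem 2 is a two-point formula in the tradition of Donoho and Liu (1991).

## 3 Problem Setting

**Running Example.** We adapt the burger-stacking task of Bıyık et al. A human and a robot each choose part of a recipe. Each of them independently notices a satisfied guest with some probability, which now depends on the recipe.

One recipe satisfies half of the guests, and each agent notices with probability $4/5$. Another satisfies two thirds, and each agent notices with probability $3/5$. Under either recipe, each agent records successes at rate $2/5$. The recipes differ only in how often both agents notice the same guest, at rates $0.32$ and $0.24$.

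Formally, there are $N\ge2$ agents, each with actions $\{0,\dots,k-1\}$, where $k\ge2$. We call the team actions *cells* and denote their set by $\mathcal A$. Let

$$K=k^N,\qquad M=k^{N-1}.$$

Agent $i$ has a finite signal set $\mathcal X_i$, and $\mathcal X=\prod_i\mathcal X_i$. A *model* is a set $\mathcal P$ of laws on $\mathcal X$ with a value function $V:\mathcal P\to[0,1]$. We normalize so that $\inf V=0$ and $\sup V=1$. An *instance* assigns an unknown law $P_a\in\mathcal P$ to each cell $a$. Write $\mu_a=V(P_a)$, $\mu_*=\max_a\mu_a$ and $\Delta_a=\mu_*-\mu_a$.

At step $t$, the agents simultaneously choose the coordinates of a cell $a_t$. A fresh signal vector is drawn from $P_{a_t}$. Each agent observes $a_t$ and its own coordinate of this vector. The regret is $\mathbb E\sum_{t\le T}\Delta_{a_t}$.

The agents know the model and the horizon $T\ge K$. They may agree on any strategy in advance and use shared and private randomness. Between steps they may broadcast *explicit bits*, at most $B$ in total. As usual in communication complexity, the public history and the shared randomness determine whether anyone speaks next, and who. Let $R^*(T,B)$ be the minimax regret over instances, and let $R^*(T)=R^*(T,0)$. A centralized team corresponds to $B=\infty$.

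Two distances describe what the team and an individual agent can see:

$$d(P,Q)=\|P-Q\|_1,\qquad d_{\rm loc}(P,Q)=\max_i\|P^{(i)}-Q^{(i)}\|_1,$$

where $P^{(i)}$ is the marginal of agent $i$. We use the following properties, each for some constant $\Lambda<\infty$ or $\kappa>0$.

- The model is **Lipschitz** if $|V(P)-V(Q)|\le\Lambda\, d(P,Q)$ on $\mathcal P$.
- It is **separable** if the same holds with $d_{\rm loc}$ in place of $d$.
- It is **regular** if $P(x)\ge\kappa$ for all $P\in\mathcal P$ and $x\in\mathcal X$.
- It has a **hidden direction** if there is a full-support $P\in\mathcal P$ with $V(P)>0$ such that, for every sufficiently small $s>0$, some $Q_s\in\mathcal P$ satisfies
$$V(Q_s)=V(P)+s,\qquad d(P,Q_s)\le\Lambda s,\qquad d_{\rm loc}(P,Q_s)=0.$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $N$ and the model, and never on $k$, $T$ or $B$. Logarithms are natural unless marked otherwise.

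## 4 Bandit Learning Through Actions

We first describe three ways for an agent to send bits through its actions. The *cost* of a step is the gap $\Delta_{a_t}$.

**Plain Signaling.** The sender plays action $0$ or $1$ while the others play $0$. Each bit costs at most $\mu_*\le1$.

**Signaling with Pairs.** If two cells differ only in the sender's coordinate, the sender can transmit a bit by choosing between them. This is cheap when both cells are nearly optimal. Fixing the other coordinates partitions $\mathcal A$ into $M$ lines, so any set $S$ of more than $M$ cells contains such a pair. If $|S|\ge2M$, then pairing cells within each line gives at least $(|S|-M)/2\ge|S|/4$ disjoint pairs.

**Signaling with Pulses.** The team plays a cell $w$ for $2^l$ steps, except that the sender deviates in exactly one step. The position of the deviation encodes $l$ bits. The total cost is at most $1+2^l\Delta_w$.

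Our algorithm for Lipschitz models uses a subroutine $\textsf{Evaluate}(D,n)$. The team plays each cell of $D$ exactly $n$ times, and each agent transmits the signals it has just received. All agents then know the empirical joint law $\hat P_a$ of these samples for each $a\in D$, and compute

$$\hat\mu_a=\inf_{P\in\mathcal P}\big[V(P)+\Lambda\, d(P,\hat P_a)\big].\tag{1}$$

Signals received during transmissions are discarded.

> **Algorithm 1: Team Elimination**
>
> **Input:** number of phases $L$; mode *explicit* or *implicit*.
> **Initialize:** $S_1=\mathcal A$, and $w_0$ is an arbitrary cell.
>
> For $l=1,\dots,L$, with $\varepsilon_l=2^{-l}$ and $n_l=\lceil 2^{(3l+L)/2}\rceil$:
>
> 1. *Channel.* If $|S_l|\ge2M$, each agent transmits throughout the phase by cycling through at least $|S_l|/4$ disjoint pairs in $S_l$. Otherwise it uses explicit bits in explicit mode, and $l$-bit pulses at $w_{l-1}$ in implicit mode.
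> 2. *Tournament.* Set $D_0=S_l$. For $r=0,1,\dots$, while $|D_r|>1$, run $\textsf{Evaluate}(D_r,\lceil(3/2)^rn_l\rceil)$ and let $D_{r+1}$ consist of the $\lceil|D_r|/2\rceil$ cells with the highest estimates. Call the last remaining cell $w_l$.
> 3. *Elimination.* Run $\textsf{Evaluate}(S_l,n_l)$ and set $S_{l+1}=\{a\in S_l:\hat\mu_a\ge\hat\mu_{w_l}-\varepsilon_l\}$.
>
> Afterwards play $w_L$. Stop whenever step $T$ is completed.

**Theorem 1.** *Consider a Lipschitz model with a hidden direction. For all $k\ge2$, $T\ge K$ and $0\le B\le\infty$,*

$$R^*(T,B)\asymp\sqrt{KT}+\min\left\{\Big(\frac{MT^2}{\log T}\Big)^{1/3},\ T\sqrt{\frac MB}\right\},$$

*where the last entry is infinite if $B=0$. The upper bound holds for every Lipschitz model, and Algorithm 1 attains it with suitable inputs.*

The rate has a simple explanation. While at least $2M$ cells remain plausible, pairs make communication about as cheap as exploration. Once fewer remain, finding an $\varepsilon$-optimal cell takes order $M/\varepsilon^2$ bits, and a unit of regret buys order $\log T$ bits. Balancing $M/(\varepsilon^2\log T)$ against $T\varepsilon$ gives the cube root. The lower bound shows that none of these estimates can be improved when the good cells form a parity-check code. The proof is in Appendices A–C.

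Our second theorem removes the assumptions on $V$. Define

$$\Phi(T)=\sup_{\substack{P,Q\in\mathcal P\\ \Delta:=V(Q)-V(P)>0}}\min\left\{T\Delta,\ \frac{K\Delta}{d^2}+M\min\Big(\frac{\Delta}{d_{\rm loc}^2},\frac{V(Q)}{d^2}\Big)\right\},$$

where both distances are between $P$ and $Q$, and $\Delta/0=\infty$.

**Theorem 2.** *For every regular model and all $k\ge2$ and $T\ge K$,*

$$\frac{\Phi(T)}{\log T}\lesssim R^*(T)\lesssim\Phi(T)\log^2T.$$

*The upper bound does not need regularity.*

Each term of $\Phi$ is one of the team's options. It can ignore the difference between $P$ and $Q$ and lose $T\Delta$. Otherwise it pays the centralized exploration cost $K\Delta/d^2$. In addition, for $M$ cells, it either samples until one agent sees the difference alone, or miscoordinates in order to exchange raw signals. Theorem 2 says that no other form of cooperation gains more than logarithmic factors in the worst case. The proof is in Appendices C and D.

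## 5 Applications

We now apply the theorems to concrete teams. Proofs are in Appendix E.

**When Implicit Communication Suffices.** We begin with two cases that have no gap. Part (a) uses the known method of transmitting summary statistics, and is included for comparison.

**Proposition 1.** *Regret $\lesssim\sqrt{KT}$ is attainable without explicit bits in each of the following cases.*

*(a) The model is separable.*

*(b) The model is Lipschitz, $N=2$, and the rules are changed so that agent 2 sees agent 1's current action before choosing its own.*

Part (a) includes the model of Bıyık et al. with known positive observabilities, since an agent's success rate is then a known multiple of $\mu_a$. Part (b) shows that simultaneous moves are essential to Theorem 1 for two agents.

**Action-Dependent Observability.** Fix $p_0\in(0,1)$. Cell $a$ generates a common reward $r^*\sim\mathrm{Bernoulli}(\mu_a)$. Independently of the reward and of the other agents, agent $i$ records $r^*$ with probability $p_{i,a}$ and records $0$ otherwise. The parameters $\mu_a\in[0,1]$ and $p_{i,a}\in[p_0,1]$ are unknown. The value of the cell is $\mu_a$.

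**Corollary 1.** *This model obeys the rate in Theorem 1. In particular, for two agents,*

$$R^*(T)\asymp k\sqrt T+\Big(\frac{kT^2}{\log T}\Big)^{1/3},\qquad R^*(T,\infty)\asymp k\sqrt T.$$

The exponent changes for every $p_0<1$, however reliable the sensors are, although the constants depend on $p_0$.

**Nonlinear Team Rewards.** Bıyık et al. remark that their analysis extends to linear combinations of the agents' rewards. For unrestricted signal laws, additivity turns out to be the exact boundary for square-root regret. Let $\mathcal P$ contain all laws on $\mathcal X$, and let $V(P)=\mathbb E_P[u]$ for a known function $u$ with minimum $0$ and maximum $1$.

**Corollary 2.** *If $u(x)=\sum_iu_i(x_i)$ for some functions $u_i$, then $R^*(T)\asymp\sqrt{KT}$. Every other $u$ obeys the rate in Theorem 1.*

With binary signals, the second case includes teams that succeed when every member succeeds, and teams that succeed when any member does.

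**Effect of Explicit Feedback.** Fix $k$ in any model covered by Theorem 1. A budget of $O((T\log T)^{2/3})$ explicit bits does not change the order of the regret. The centralized rate is attainable if and only if $B\gtrsim T$. To match a centralized team, the agents must thus exchange bits at a constant average rate per decision.

**Intermediate Rates.** Theorem 2 also covers agents who can see a difference alone, but only faintly.

**Corollary 3.** *Let $N=2$ and fix $k$. For every $\alpha\in[1/2,2/3]$, there is a regular Lipschitz model with $R^*(T)=T^{\alpha}$ up to logarithmic factors.*

## 6 Conclusion

**Summary.** We determined the worst-case cost of communicating through actions in bandit teams with finite signal sets. For separable models, actions suffice for square-root regret. For Lipschitz models with a hidden direction, the exponent rises from $1/2$ to $2/3$, and we found the trade-off with explicit bits up to constants. One formula covers all regular models up to logarithmic factors.

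**Limitations and Future Work.** Our bounds are minimax, and they are compatible with logarithmic regret on a fixed instance. The constants depend on the number of agents and on the model, including the sizes of the signal sets. Theorem 2 leaves a gap of $\log^3T$. The lower bounds apply to any partner within our information structure, but the upper bounds use conventions that a human would find hard to follow. We ran no simulations or user studies. It would be useful to know how close a robot can come to these rates with a partner whose behavior it cannot design.

# Appendix

Appendix A analyzes Algorithm 1. Appendix B proves two inequalities for communication protocols, and Appendix C uses them to prove both lower bounds. Appendix D proves the upper bound in Theorem 2. Appendix E proves the results of Section 5.

## A Proof of the Upper Bound in Theorem 1

Let $\varepsilon=2^{-L}$. For the analysis, run all $L$ phases even if they exceed the horizon. The regret is at most their expected total cost plus $T\,\mathbb E\Delta_{w_L}$.

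By the Lipschitz property and the triangle inequality, the estimate (1) has error

$$e_a:=|\hat\mu_a-\mu_a|\le\Lambda\, d(P_a,\hat P_a).$$

Conditional on the history before a call to $\textsf{Evaluate}(D,n)$, Hoeffding's inequality gives $\|e_a\|_8\lesssim n^{-1/2}$ for each $a\in D$. Here $\|\cdot\|_8$ is the $L^8$ norm. Set

$$\sigma_l=n_l^{-1/2}\le\varepsilon_l(\varepsilon/\varepsilon_l)^{1/4}\le\varepsilon_l.$$

Let $b_l$ be a best cell of $S_l$, and let $G_l=\sum_{a\in S_l}\Delta_a$.

**Lemma 1.** *Conditional on the history before phase $l$, we have $\|\mu_{b_l}-\mu_{w_l}\|_8\lesssim\sigma_l$. Moreover, for every $r$, the expected average gap in $D_r$ is at most $G_l/|S_l|+O(\sigma_l)$.*

*Proof.* The sizes $|D_r|$ are determined by $|S_l|$. Consider round $r$ of the tournament. Let $b$ be a best cell of $D_r$, and let $\bar e$ be the average error over $D_r$. Both $e_b$ and $\bar e$ have $L^8$ norm $\lesssim\sigma_l(2/3)^{r/2}$. At least half of the cells are kept, so their average error is at most $2\bar e$.

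If $b$ is dropped, every kept cell $a$ satisfies $\mu_b-\mu_a\le e_b+e_a$. Averaging over the kept cells shows that the best value falls by at most $e_b+2\bar e$.

The average estimate of the kept cells is at least that of $D_r$. Hence the average true value falls by at most $3\bar e$. Summing over $r$ proves both claims. ∎

**Lemma 2.** *For $1\le l\le L$, we have $\mathbb E\Delta_{w_l}\lesssim\varepsilon_l$ and $\mathbb EG_l\lesssim K\varepsilon_l$.*

*Proof.* Let $e_a$ denote the errors in the elimination step of phase $l$. This step uses fresh samples and always keeps $w_l$. If it drops $b_l$, then $\mu_{b_l}-\mu_{w_l}\le e_{b_l}+e_{w_l}-\varepsilon_l$. In all cases,

$$\mu_{b_l}-\mu_{b_{l+1}}\le(e_{b_l}+e_{w_l}-\varepsilon_l)_+\le\frac{(e_{b_l}+e_{w_l})^8}{\varepsilon_l^7}.$$

The expectation is $\lesssim\sigma_l^8/\varepsilon_l^7\le\varepsilon^2/\varepsilon_l$. Summing over phases gives $\mathbb E\Delta_{b_l}\lesssim\varepsilon$. With Lemma 1, this proves the first claim.

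Every $a\in S_{l+1}$ satisfies $\Delta_a\le\Delta_{w_l}+\varepsilon_l+e_a+e_{w_l}$. Summing the right side over $a\in S_l$ gives $\mathbb EG_{l+1}\lesssim K\varepsilon_l=2K\varepsilon_{l+1}$. Finally, $G_1\le K$. ∎

We now add up the costs. Whenever $|D_r|>1$, we have $|D_r|\le2|S_l|/2^r$. Since $\sum_r(3/4)^r<\infty$, phase $l$ takes $\lesssim|S_l|n_l$ samples and transmits $\lesssim|S_l|n_l$ bits.

*Sampling.* By Lemmas 1 and 2, the expected cost in phase $l$ is $\lesssim n_l(\mathbb EG_l+K\sigma_l)\lesssim Kn_l\varepsilon_l$. The sum over phases is $\lesssim K\sum_{l\le L}2^{(l+L)/2}\lesssim K/\varepsilon$.

*Pairs.* If $|S_l|\ge2M$, each agent uses each of its pairs $\lesssim n_l$ times. Its pairs are disjoint, so the cost is $\lesssim n_lG_l$. The expected total is again $\lesssim K/\varepsilon$.

*Explicit bits.* The phases with $|S_l|<2M$ transmit at most $C_1M/\varepsilon^2$ bits in total, for a constant $C_1$. Explicit mode is therefore feasible when $B\ge C_1M/\varepsilon^2$.

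*Pulses.* In implicit mode, phase $l$ uses $\lesssim Mn_l/l$ pulses. This bound is deterministic, and rounding is harmless because $n_l\ge l$. Each pulse costs at most $1+2^l\Delta_{w_{l-1}}$, which has expectation $\lesssim1$ by Lemma 2, and trivially for $l=1$. The expected total is $\lesssim M\sum_{l\le L}n_l/l\lesssim M/(\varepsilon^2L)$.

The regret is thus

$$\lesssim T\varepsilon+\frac K\varepsilon+\frac M{\varepsilon^2L},\tag{2}$$

and the last term is absent in explicit mode.

It remains to choose the inputs. Let

$$\varepsilon_{\rm imp}=\Big(\frac M{T\log T}\Big)^{1/3},\qquad\varepsilon_{\rm exp}=\sqrt{\frac{C_1M}B},\qquad\varepsilon^\circ=\max\Big\{\sqrt{K/T},\ \min(\varepsilon_{\rm imp},\varepsilon_{\rm exp})\Big\}.$$

We must show that the regret is $\lesssim T\varepsilon^\circ$. This is trivial if $\varepsilon^\circ>1/2$. Otherwise take $L=\lfloor\log_2(1/\varepsilon^\circ)\rfloor$. Then $\varepsilon^\circ\le\varepsilon<2\varepsilon^\circ$ and $K/\varepsilon\le T\varepsilon$.

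If $\varepsilon_{\rm exp}\le\varepsilon_{\rm imp}$, explicit mode is feasible and (2) finishes the proof. Otherwise use implicit mode, where it suffices to show $\varepsilon^3L\gtrsim M/T$. There are two cases.

- If $\varepsilon\ge T^{-1/(3N)}$, this follows from $M=K^{1-1/N}\le T^{1-1/N}$.
- If $\varepsilon<T^{-1/(3N)}$, then $L\gtrsim\log T$, and it follows from $\varepsilon\ge\varepsilon_{\rm imp}$. ∎

## B Two Inequalities for Protocols

A *protocol* on inputs $X=(X_1,\dots,X_N)$ produces messages $\Pi=(\Pi_1,\dots,\Pi_m)$ from a finite alphabet. The earlier messages $h$ determine the next speaker $j$, who draws $\Pi_r$ from a law $q_r(\cdot\mid h,X_j)$. Protocols that end early are padded with blanks.

The probability of any prefix given $X$ is a product of one factor per agent. In particular, independent inputs remain independent given a prefix. The product form persists if agents have independent private randomness that they reuse across messages. Our definition covers that case, with $q_r$ the ratio of successive factors.

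Throughout this appendix, $U$ is uniform on $\mathcal X$, and $W$ is a law with

$$|W(x)/U(x)-1|\le\rho\le1/10\quad\text{for all }x.$$

The input consists of $n$ independent draws, all from $U$ or all from $W$. Agent $j$ holds the sequence $X_j$ of their $j$-th coordinates. Subscripts indicate the input law, and

$$D_{\rm loc}=n\sum_j\mathrm{KL}(W^{(j)}\|U^{(j)}).$$

The next lemma adapts the inequality of Hadar et al. (2019). The conditioning in its last step is the direct-sum device of Barak et al. (2010).

**Lemma 3.** *For every protocol,*

$$\mathrm{KL}\big(\mathbb P_W(\Pi\in\cdot)\,\big\|\,\mathbb P_U(\Pi\in\cdot)\big)\le D_{\rm loc}+15N\rho^2I_W(X;\Pi).$$

*Proof.* All entropies and mutual informations in this proof are under $W$.

*Step 1: Reduction to two parties.* Let $\mathrm{TC}(X)=\sum_jH(X_j)-H(X)$. The divergence of any law from a product law is its $\mathrm{TC}$ plus the sum of the divergences of the marginals. Hence $n\,\mathrm{KL}(W\|U)=\mathrm{TC}(X)+D_{\rm loc}$.

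By the chain rule, $n\,\mathrm{KL}(W\|U)$ also equals the divergence in the lemma plus the expected divergence between the two laws of $X$ given $\Pi$. Under $U$ that conditional law is a product, so the latter term is at least $\mathrm{TC}(X\mid\Pi)$. The divergence in the lemma is therefore at most

$$D_{\rm loc}+\sum_jI(X_j;\Pi)-I(X;\Pi).$$

Given a prefix $h$ with next speaker $j$, we have $I(X;\Pi_r\mid h)=I(X_j;\Pi_r\mid h)$. The chain rule gives

$$\sum_jI(X_j;\Pi)-I(X;\Pi)=\sum_r\mathbb E_h\sum_{j\text{ not speaking}}I(X_j;\Pi_r\mid h).\tag{3}$$

Fix $j$ and merge the other agents into one party. Write $Y=X_j$ and $Y'=(X_i)_{i\ne j}$, and define

$$\Gamma_j=I(Y;\Pi)+I(Y';\Pi)-I(X;\Pi)=I(Y;Y')-I(Y;Y'\mid\Pi),$$

$$J_j=I(Y;\Pi\mid Y')+I(Y';\Pi\mid Y)=I(X;\Pi)-\Gamma_j.$$

Identity (3) for these two parties expresses $\Gamma_j$ as a sum of nonnegative terms. They include every term of the $N$-party identity with index $j$. Thus (3) is at most $\sum_j\Gamma_j$, and $J_j\le I(X;\Pi)$. It suffices to prove

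$$\Gamma_j\le15\rho^2J_j.\tag{4}$$

*Step 2: One sample.* Let $n=1$. Given $h$, the law of $(Y,Y')$ is proportional to $f(y)g(y')W(y,y')$ for some nonnegative $f$ and $g$. Suppose the holder of $Y$ speaks next. Its message changes only $f$, so it does not change the channel from $Y$ to $Y'$.

In this channel, the probabilities of any output under two inputs differ by a factor of at most

$$\lambda=\Big(\frac{1+\rho}{1-\rho}\Big)^2\le1+5\rho.$$

Let input laws $\alpha,\beta$ have total variation distance $\delta$, and let $\alpha',\beta'$ be the output laws. Then $|\alpha'(y')-\beta'(y')|\le\delta(\lambda-1)\beta'(y')$ for every $y'$. By Pinsker's inequality,

$$\mathrm{KL}(\alpha'\|\beta')\le\chi^2(\alpha'\|\beta')\le25\rho^2\delta^2\le\eta\,\mathrm{KL}(\alpha\|\beta),\qquad\eta=12.5\rho^2\le\tfrac18.$$

Take $\alpha$ to be the law of $Y$ given $(h,\Pi_r)$ and $\beta$ its law given $h$. Averaging over $\Pi_r$ yields $I(Y';\Pi_r\mid h)\le\eta I(Y;\Pi_r\mid h)$. The same argument applies when the other party speaks. Summing over messages gives $\Gamma_j\le\eta I(X;\Pi)=\eta(J_j+\Gamma_j)$, which implies (4).

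*Step 3: Many samples.* Index the samples by $s$, and let $F_s=(Y_{<s},Y'_{>s})$. Independence of the samples and the chain rule give

$$I(Y;Y')=\sum_sI(Y_s;Y'_s\mid F_s),\qquad I(Y;Y'\mid\Pi)\ge\sum_sI(Y_s;Y'_s\mid F_s,\Pi).$$

Given $F_s$, the variables $Y_{>s}$, $Y'_{<s}$ and $(Y_s,Y'_s)$ are independent. So $\Pi$ is a protocol on $(Y_s,Y'_s)$, with $Y_{>s}$ and $Y'_{<s}$ as private randomness. Step 2 gives

$$\Gamma_j\le15\rho^2\sum_s\big[I(Y_s;\Pi\mid Y'_s,F_s)+I(Y'_s;\Pi\mid Y_s,F_s)\big].$$

The variable $Y'_{<s}$ is independent of $Y_s$ given $(Y'_s,F_s)$, so conditioning on it cannot decrease the first term. That term is therefore at most $I(Y_s;\Pi\mid Y_{<s},Y')$, and these bounds sum to $I(Y;\Pi\mid Y')$. Symmetrically, the second terms sum to at most $I(Y';\Pi\mid Y)$. This proves (4). ∎

Lemma 3 measures information under $W$. To divide one budget among many cells, we need to measure it under $U$. We achieve this by letting each agent stop the protocol before its own likelihood ratio becomes large. Truncations of this kind are common in protocol compression.

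**Lemma 4.** *For every protocol with $m$ messages and every set $E$ of transcripts,*

$$\mathbb P_W(\Pi\in E)\ge\mathbb P_U(\Pi\in E)-\frac1{12}-C_N\sqrt{D_{\rm loc}+\rho^2\big(I_U(X;\Pi)+1+\log(m+1)\big)},$$

*where $C_N$ depends only on $N$.*

*Proof.* Write $I=I_U(X;\Pi)$. Let $\bar q_r(\cdot\mid h)$ be the law of the next message given $h$ under $U$. Let $\ell_j$ be the running product of the ratios $q_r/\bar q_r$ over the messages sent by agent $j$. Agent $j$ can compute $\ell_j$ from its input and the transcript.

Under $U$, with respect to the filtration generated by $(X,\Pi_{\le r})$, the process $\log\ell_j$ is a submartingale and $1/\ell_j$ is a supermartingale starting at $1$. At the end of the protocol,

$$\sum_j\mathbb E_U\log\ell_j=I,\qquad\mathbb E_U(\log\ell_j)_-\le\mathbb E_U[1/\ell_j]\le1.$$

Set $A=12(I+N)$. By Doob's inequality, the probability under $U$ that some $\log\ell_j$ ever exceeds $A$ is at most $(I+N)/A=1/12$.

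Define a new protocol $\Pi'$. If a speaker's drawn message would take its ratio above $e^A$, it sends a special symbol $\bot$ instead, and the protocol ends.

For a transcript $\pi$ of $\Pi'$, let $\bar q(\pi)$ be the probability, under $U$ and the original protocol, of the part of $\pi$ before $\bot$. If there is no $\bot$, this part is all of $\pi$. It has $m+1$ possible lengths, so $\sum_\pi\bar q(\pi)\le m+1$. For every input $x$,

$$\mathbb P(\Pi'=\pi\mid X=x)\le e^{NA}\bar q(\pi).$$

This bound is pointwise, so it also applies under $W$. Using the subprobability $\bar q/(m+1)$ as a reference law gives $I_W(X;\Pi')\le NA+\log(m+1)$.

Lemma 3 and Pinsker's inequality now bound the total variation distance between the two laws of $\Pi'$ by the square-root term in the statement. Finally,

$$\mathbb P_W(\Pi\in E)\ge\mathbb P_W(\Pi'\in E),\qquad\mathbb P_U(\Pi'\in E)\ge\mathbb P_U(\Pi\in E)-\tfrac1{12}.\qquad∎$$

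## C Proofs of the Lower Bounds

Fix a team strategy and let $R$ be its worst-case regret at horizon $T$. For laws $P,Q\in\mathcal P$, we abbreviate $d(P,Q)$ and $d_{\rm loc}(P,Q)$ to $d$ and $d_{\rm loc}$. Constants may depend on the stated $\kappa$. The first lemma is the standard centralized argument (Auer et al. 2002), and holds for any $B$.

**Lemma 5.** *We have $R\ge K/10$. If all masses of $Q$ are at least $\kappa$ and $\Delta=V(Q)-V(P)>0$, then $R\gtrsim\Delta\min\{T,K/d^2\}$.*

*Proof.* Choose two laws whose values differ by at least $1/2$, and give every cell the worse one. Some cell is played in the first $\lfloor K/2\rfloor$ steps with probability at most $1/2$. Giving that cell the better law does not change this probability. Since $K\ge4$, we get $R\ge\lfloor K/2\rfloor/4\ge K/10$.

Next let $\tau=\min\{T,\lfloor\kappa K/(8d^2)\rfloor\}$, and give every cell the law $P$. Some cell $a$ has at most $\tau/K$ expected plays in the first $\tau$ steps. It is played at most $\tau/2$ times with probability at least $1/2$.

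Now change the law of $a$ to $Q$. The divergence between the two laws of the first $\tau$ steps is at most $(\tau/K)\,\mathrm{KL}(P\|Q)\le\tau d^2/(K\kappa)\le1/8$. By Pinsker's inequality, the same event still has probability at least $1/4$. Hence $R\ge\tau\Delta/8$. The first claim absorbs the rounding in $\tau$. ∎

The next lemma is where decentralization enters.

**Lemma 6.** *For every $\kappa>0$ there is a constant $c>0$ with the following property. Suppose all masses of $P$ are at least $\kappa$, $v=V(P)>0$, $\Delta=V(Q)-v>0$ and $B\le T$. If an integer $1\le\tau\le T$ satisfies*

$$\tau\, d_{\rm loc}^2\le cM\qquad\text{and}\qquad d^2\Big(\frac{R\log T}v+B\Big)\le cM,$$

*then $R\ge\tau\Delta/32$.*

*Proof.* Lemma 5 gives $R\ge M/5$, so the second hypothesis implies

$$d^2\le d^2\log T\le5c.\tag{5}$$

*Step 1: The instances.* Let $\mathcal C$ be the set of cells whose coordinates sum to $0$ modulo $k$. It has $M$ elements. In the *null instance*, cells in $\mathcal C$ have law $P$, and all other cells have a fixed law of value at most $v/2$. The expected number of steps outside $\mathcal C$ in this instance is at most $2R/v$. For $a\in\mathcal C$, *instance $a$* is obtained by changing the law of cell $a$ to $Q$.

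*Step 2: Making the agents independent.* Let $\omega=\kappa|\mathcal X|\le1$. For some law $P'$, we can write

$$P=\omega U+(1-\omega)P',\qquad Q=\omega W+(1-\omega)P',\qquad W=U+\frac{Q-P}{\omega}.$$

Here $|W/U-1|\le\rho:=d/\kappa$. By (5), $\rho\le1/10$ when $c$ is small. Bounding $\mathrm{KL}$ by $\chi^2$ also gives $\mathrm{KL}(W^{(j)}\|U^{(j)})\le d_{\rm loc}^2/\kappa^2$.

Generate the successive samples of each cell in advance. For each sample of a cell in $\mathcal C$, toss a coin to select the mixture component. Call the samples from the first component *hidden*. Let $Z$ consist of the shared randomness, all these coins, and all samples that are not hidden, including those of cells outside $\mathcal C$.

In the null instance, given $Z$, the hidden samples are independent and uniform on $\mathcal X$. The agents therefore hold independent data.

Let $\Pi$ list the actions and explicit bits up to step $\tau$, with simultaneous actions written in a fixed order. Given $Z$, this is a protocol with at most $(N+1)T$ messages.

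*Step 3: Regret bounds entropy.* Work in the null instance. Condition on $Z$ and on the transcript before some step. The agents' data remain independent, so their actions at this step are independent. Let $\theta$ be the conditional probability that the team action lies outside $\mathcal C$.

For each agent, the other agents' actions determine a unique action that completes a cell of $\mathcal C$. By independence, the agent's most likely action has probability at least $1-\theta$. Compare its action law with the subprobability that gives $1-1/T$ to this action and $1/(kT)$ to each other action. Since $k\le T$, the entropy of its action is at most $2/T+2\theta\log T$.

Summing over agents and steps, and adding the explicit bits, gives

$$H(\Pi\mid Z)\le2N+\frac{4NR\log T}v+B\lesssim\frac{R\log T}v+B.\tag{6}$$

Let $n=\lfloor3\tau/(2M)\rfloor$. For $a\in\mathcal C$, let $X^a$ be the hidden samples among the first $n$ samples of cell $a$. These collections are independent given $Z$, so

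$$\sum_{a\in\mathcal C}I(X^a;\Pi\mid Z)\le H(\Pi\mid Z).\tag{7}$$

*Step 4: The better cell is missed.* Let $E_a$ be the event that $a$ is played at most $n$ times in the first $\tau$ steps. Fewer than $2M/3$ cells can be played more than $n$ times. Hence

$$\frac1M\sum_{a\in\mathcal C}\mathbb P_{\rm null}(E_a)\ge\frac13.$$

The event $E_a$ is decided before the $(n+1)$-st sample of $a$ is seen. Its probability $\mathbb P_a(E_a)$ in instance $a$ is thus unchanged if only the first $n$ samples of $a$ come from $Q$ and the rest come from $P$. In that experiment $Z$ has its null law. Given $Z$, the only change is that the samples in $X^a$ have law $W$ instead of $U$.

For each value of $Z$, apply Lemma 4 with input $X^a$. The other hidden samples are independent across agents, so they count as private randomness. Average over $Z$ and $a$, and use concavity of the square root with (6) and (7). For a constant $C$,

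$$\frac1M\sum_{a\in\mathcal C}\mathbb P_a(E_a)\ge\frac14-C\sqrt{\frac{\tau d_{\rm loc}^2}M+\frac{d^2}M\Big(\frac{R\log T}v+B\Big)+d^2\log T}.$$

By the hypotheses and (5), the expression under the root is at most $7c$. For small $c$, some $a$ therefore has $\mathbb P_a(E_a)\ge1/8$.

Since $M\ge2$, we have $n\le3\tau/4$. In instance $a$, on the event $E_a$, at least $\tau/4$ steps are spent on cells with gap at least $\Delta$. Hence $R\ge\tau\Delta/32$. ∎

**Lower Bound in Theorem 1.** Let $P$ and $Q_s$ form a hidden direction. Choose $s_0,\kappa>0$ such that $Q_s$ exists for $s\le s_0$ and all masses of $P$ and $Q_s$ are at least $\kappa$. Lemma 5 with $s=s_0\sqrt{K/T}$ gives $R\gtrsim\sqrt{KT}$. If $B>T$, then $T\sqrt{M/B}\le\sqrt{KT}$ and we are done.

Otherwise take

$$s=c'\sqrt{\frac M{R\log T+B}}$$

for a small constant $c'$. Since $R\ge M/5$, we have $s\le s_0$. We also have $d_{\rm loc}=0$ and $d\le\Lambda s$, and $V(P)$ is a positive constant. Lemma 6 therefore applies with $\tau=T$, and gives

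$$R\gtrsim T\sqrt{\frac M{R\log T+B}}.$$

If $R\log T\ge B$, this implies $R^3\gtrsim MT^2/\log T$. Otherwise it implies $R\gtrsim T\sqrt{M/B}$. ∎

**Lower Bound in Theorem 2.** Let $B=0$, and fix $P,Q$ with $\Delta>0$. Their contribution to $\Phi(T)$ is at most

$$\min\Big\{T\Delta,\frac{K\Delta}{d^2}\Big\}+\varphi,\qquad\varphi=\min\Big\{T\Delta,\frac{M\Delta}{d_{\rm loc}^2},\frac{MV(Q)}{d^2}\Big\}.$$

The first term is $\lesssim R$ by Lemma 5. If $V(P)\le\Delta$, then $MV(Q)\le2M\Delta\le K\Delta$, so $\varphi$ is at most the first term.

Otherwise $v=V(P)\ge V(Q)/2$. If the second hypothesis of Lemma 6 fails, then $R\log T>cMv/d^2\ge c\varphi/2$. If it holds, take $\tau=\min\{T,\lfloor cM/d_{\rm loc}^2\rfloor\}$. Then $R\ge\tau\Delta/32$, trivially so if $\tau=0$. The bound $R\ge K/10$ absorbs the rounding, so $R\gtrsim\varphi$. Taking the supremum over $P,Q$ completes the proof. ∎

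## D Proof of the Upper Bound in Theorem 2

Write $\Phi=\Phi(T)$. Pairs with $\Delta$ close to $1$ show that $\Phi\ge K/4$, because $d\le2$ and $T\ge K$.

The team keeps an active set $S$, initially $\mathcal A$. It runs phases $l=1,2,\dots$ while $\varepsilon_l=2^{-l}>\Phi/T$, and then plays any active cell. There are at most $\log_2T$ phases.

In phase $l$, any pair with $\Delta=V(Q)-V(P)\ge\varepsilon_l$ has $T\Delta>\Phi$. By the definition of $\Phi$, such a pair satisfies both

$$d^2\ge\frac{K\varepsilon_l}\Phi\tag{8}$$

and

$$d_{\rm loc}^2\ge\frac{M\varepsilon_l}\Phi\quad\text{or}\quad d^2\ge\frac{MV(Q)}\Phi.\tag{9}$$

Let $n(x)=\lceil C_2(\log T)/x\rceil$. By Hoeffding's inequality, for a large constant $C_2$, the empirical law of $n(x)$ samples is at $d$-distance less than $\sqrt x/2$ from the true law, except with probability $T^{-4}$. We use at most $2K\log_2T$ such statements, so their failure contributes $O(1)$ to the regret. Assume from now on that they all hold. If a choice prescribed below is impossible, the team plays a fixed cell until the horizon.

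The team also keeps a public number $g_l$, starting with $g_1=1/2$. We show by induction that at the start of phase $l$, the set $S$ contains an optimal cell, and every $a\in S$ satisfies

$$\Delta_a\le8\varepsilon_l,\qquad\varepsilon_l\le g_l\le\max\{\varepsilon_l,\mu_a\},\qquad\mu_*\le9g_l.\tag{10}$$

This is clear for $l=1$. In each phase the team selects a law $\tilde P_a\in\mathcal P$ for every active cell by a fixed public rule, and sets $\hat\mu_a=V(\tilde P_a)$.

*Case $|S|>M$.* Let $x=K\varepsilon_l/\Phi$. The team samples each active cell $n(x)$ times. Every agent transmits all its signals through a pair in $S$. The team selects $\tilde P_a$ at $d$-distance less than $\sqrt x/2$ from the empirical law. This is possible because $P_a$ qualifies.

Then $d(\tilde P_a,P_a)^2<x$, so (8) gives $|\hat\mu_a-\mu_a|<\varepsilon_l$. The phase costs $\lesssim Kn(x)\varepsilon_l\lesssim\Phi\log T$.

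*Case $|S|\le M$.* Let $x=M\varepsilon_l/\Phi$ and $y=Mg_l/\Phi\ge x$. The team samples each active cell $n(x)$ times. By plain signaling, each agent transmits, for each cell, the histogram of all these signals and the first $n(y)$ signals in full. The team selects $\tilde P_a$ subject to two conditions, both met by $P_a$:

- its $d_{\rm loc}$-distance from the empirical law of all $n(x)$ samples is less than $\sqrt x/2$;
- its $d$-distance from the empirical law of the first $n(y)$ samples is less than $\sqrt y/2$.

Then $d_{\rm loc}(\tilde P_a,P_a)^2<x$ and $d(\tilde P_a,P_a)^2<y$. Suppose $|\hat\mu_a-\mu_a|\ge\varepsilon_l$. The larger of the two values is then at least $\max\{\varepsilon_l,\mu_a\}\ge g_l$, which contradicts (9). So again $|\hat\mu_a-\mu_a|<\varepsilon_l$.

By (10) and $n(x)\lesssim T\log T$, the phase costs

$$\lesssim Mn(x)\varepsilon_l+Mn(y)\mu_*+M\log(n(x)+1)\lesssim\Phi\log T.$$

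*Update.* Let $\hat\mu_{\max}$ be the largest estimate. Keep the cells with $\hat\mu_a\ge\hat\mu_{\max}-2\varepsilon_l$, and set

$$g_{l+1}=\max\{\varepsilon_{l+1},\ \hat\mu_{\max}-3\varepsilon_l\}.$$

Every active optimal cell is kept. Every kept cell has $\mu_a>\hat\mu_{\max}-3\varepsilon_l$, and $\mu_*<\hat\mu_{\max}+\varepsilon_l$. These inequalities give (10) for $l+1$.

After the last phase, all active cells have gap at most $8\Phi/T$. The remaining steps cost at most $8\Phi$, so the regret is $\lesssim\Phi\log^2T$. ∎

## E Proofs for the Applications

**Proof of Proposition 1.** The claim is trivial if $K/T>1/4$. Otherwise run Algorithm 1 with $\varepsilon=2^{-L}\asymp\sqrt{K/T}$, and modify its transmissions as follows. Lemmas 1 and 2 continue to hold.

(a) Replace $d$ by $d_{\rm loc}$ in (1). The estimate then needs only each agent's histogram, which is sent by plain signaling. In round $r$ of a tournament, a histogram takes $\lesssim L+r$ bits, and in an elimination step it takes $\lesssim L$ bits. A phase therefore uses $\lesssim KL$ bits, and the total cost is $\lesssim KL^2\lesssim K/\varepsilon$. This gives (2) without its last term.

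(b) If $|S_l|=1$, play that cell until the horizon, since it would be $w_L$ in any case. Otherwise choose $\lfloor|S_l|/2\rfloor\ge|S_l|/3$ disjoint pairs from $S_l$ arbitrarily.

If the cells of a pair differ in the first coordinate, agent 1 can send a bit by choosing between them, and agent 2 completes the chosen cell. If they agree in the first coordinate, agent 2 can send a bit. One agent thus has at least $|S_l|/6$ pairs. It transmits its signals through them, at cost $\lesssim n_lG_l$. The other agent replies with the joint histograms by plain signaling, at the cost computed in (a). Again (2) holds without its last term. ∎

**Proof of Corollary 1.** Let $y_1=\mu p_1$ and $y_2=\mu p_2$ be the success rates of agents 1 and 2. Let $z=\mu p_1p_2$ be the rate at which both record a success. Then

$$\mu=y_1y_2/z,$$

read as $0$ when $z=0$. This is the classical Lincoln–Petersen identity from capture-recapture.

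The triple $(y_1,y_2,z)$ lies in the convex cone $\{0\le p_0y_i\le z,\ i=1,2\}$. On this cone, $y_1y_2/z$ is continuous, and away from the origin its partial derivatives are bounded by $p_0^{-2}$. The model is therefore Lipschitz.

Let $p=(1+p_0)/2$. Let $P$ have $\mu=1/2$ and all observabilities equal to $p$. It has full support. Let $Q_s$ have $\mu=1/2+s$ and all observabilities equal to $p/(1+2s)$. For small $s$ this law is in the model, and every agent's success rate is still $p/2$. The law depends smoothly on $s$, so $d(P,Q_s)\lesssim s$. This is a hidden direction, and Theorem 1 applies. ∎

**Proof of Corollary 2.** The model is Lipschitz because $u$ is bounded. If $u$ is additive, the model is separable, and Proposition 1 gives the upper bound. For the lower bound, apply Lemma 5 with $P=U$ and $Q=(1-s)U+s\delta_x$, where $x$ maximizes $u$ and $s=\frac12\sqrt{K/T}$.

If $u$ is not additive, let $f\ne0$ be its projection onto the orthogonal complement of the additive functions in $\mathbb R^{\mathcal X}$. All marginals of $f$ vanish, and $\langle u,f\rangle=\|f\|_2^2$. Since $V(U)>0$, the laws $P=U$ and $Q_s=U+sf/\|f\|_2^2$ form a hidden direction. ∎

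**Proof of Corollary 3.** Let $\gamma=1/(2-2\alpha)\in[1,3/2]$. For $\theta\in[-1,1]$ and $x_1,x_2\in\{-1,1\}$, define

$$P_\theta(x_1,x_2)=\frac14\Big(1+\frac{\operatorname{sgn}(\theta)|\theta|^\gamma}4x_1+\frac\theta4x_1x_2\Big),\qquad V(P_\theta)=\frac{1+\theta}2.$$

All masses are at least $1/8$. Every pair satisfies $d\asymp\Delta$ and $d_{\rm loc}\gtrsim\Delta^\gamma$. The pairs $P=P_0$, $Q=P_\theta$ with $\theta>0$ also satisfy $d_{\rm loc}\asymp\Delta^\gamma$ and $V(Q)\ge1/2$.

Since $\Delta^{-1}\le\Delta^{1-2\gamma}\le\Delta^{-2}$, for fixed $k$ the quantity $\Phi(T)$ has the order of

$$\sup_{0<\Delta\le1}\min\{T\Delta,\ \Delta^{1-2\gamma}\}=T^{1-1/(2\gamma)}=T^\alpha.$$

Theorem 2 completes the proof. ∎
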